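\documentclass[prb,aps,12pt,a4paper]{revtex4}

\usepackage{amsmath,amssymb}

\newcommand{\ii}{{\bf i}}
\newcommand{\dd}{{\rm d}}
\newcommand{\Trace}{{\rm Tr}\,}
\newcommand{\Erf}{{\rm erf}}

\begin{document}

\title{Density of states for almost diagonal Gaussian matrices:\\
       an elementary proof of the two-level formula}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Yevtushenko and Kravtsov found the two-level correction to the Poissonian
density of states (DOS) of almost diagonal Gaussian random matrices by summing
diagrams generated by the Trotter formula. We derive their formula for the
Fourier transformed DOS, in the orthogonal and unitary classes and at all times,
from one integration by parts on the unit sphere. Switching on the hopping
elements one by one then gives an explicit bound on everything that the formula
omits. For summable variance profiles, the bound proves that the two-level term
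is the leading correction at fixed time and weak hopping, with an error per site
that is uniform in the matrix size. We recover the results for critical
power-law banded matrices and for the unitary Moshe-Neuberger-Shapiro model at
small bandwidth, with error estimates.
\end{abstract}

\maketitle

Gaussian matrices whose entries become small away from the diagonal are among
the simplest models of the Anderson transition. A standard example is the
critical ensemble of {\it power law banded random matrices} (PLBRM)
\cite{MF,ME}. On a ring of $N$ sites its hopping elements have the variance
\begin{equation}\label{PL}
 {\rm PLBRM:}\quad \langle|V_{ij}|^2\rangle=\tfrac12\,a(i-j)\,,\qquad
 a(s)\equiv\frac{b^2}{b^2+\left(\frac N\pi\sin\frac{\pi s}N\right)^2}\,.
\end{equation}
At small bandwidth $b$ such a matrix is almost diagonal, and its density of
states (DOS) is close to the distribution of the diagonal entries.

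The unitary model of Moshe, Neuberger and Shapiro (MNS) \cite{MNS} can be
described in the same terms. It couples a complex Hermitian matrix to an
auxiliary unitary one. In the eigenbasis of the latter, the lattice sites are
replaced by rescaled eigenphases $\phi_1,\dots,\phi_N$, which are random points
on a circle of length $N$. Given the phases, the matrix is Gaussian. Its
variances and the joint density of the phases are
\begin{equation}\label{MNSdef}
 {\rm MNS:}\quad \langle|V_{ij}|^2\rangle=\tfrac12\,a(\phi_i-\phi_j)\,,\qquad
 P(\{\phi\})\propto\prod_{i<j}\bigl[1-a(\phi_i-\phi_j)\bigr]\,.
\end{equation}
We take Eq.~(\ref{MNSdef}) as the definition of the model. Two phases may come
within a distance $b$ of each other, so a few hopping elements are large even
when $b\ll1$.

Yevtushenko and Kravtsov \cite{YK} obtained the first correction to the DOS for
a general almost diagonal ensemble and used it to distinguish these two models.
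Their tool was the virial expansion in the number of interacting levels
\cite{YKvir}. The evolution operator is written as a Trotter product and
expanded in the hopping. The two-level diagrams are then integrated over the
Trotter variables order by order and resummed. The other diagrams are discarded
by a selection rule, which counts powers of $b$ but does not bound their sum.
The correction in the unitary class was later recomputed by superbosonization
\cite{Bunder}, and supersymmetric versions of the virial expansion were
developed for two-point functions \cite{YO}.

An older approach, due to Levitov \cite{Levitov} and applied to PLBRM by Mirlin
and Evers \cite{ME}, diagonalizes resonant $2\times2$ blocks. It is intuitive,
but it does not control the omitted terms. Expansions of the DOS with rigorous
remainders are known for Anderson models at strong disorder, where they rest on
sums over walks and analytic continuation \cite{CFS,Kaminaga}.

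This paper proves the general formula of Ref.~[\onlinecite{YK}] without
diagrams, resummation or anticommuting variables. We keep the idea of isolated
$2\times2$ blocks and add two short steps. The first evaluates the average over
one block exactly, for both symmetry classes at once. The second bounds the
error made by adding up the blocks. The outcome is the Theorem below,
Eqs.~(\ref{main}) and (\ref{error}). The rest of the paper discusses the
asymptotic regimes and the two models.

Let $\hat H=\hat H_\varepsilon+\hat V$ be a Hermitian $N\times N$ matrix with
diagonal entries $\varepsilon_i$ and hopping elements $V_{ij}$. The entries on
and above the diagonal are independent centered Gaussian variables,
\begin{equation}\label{model}
 \langle\varepsilon_i^2\rangle=\frac1\beta\,,\qquad
 \langle|V_{ij}|^2\rangle=\sigma_{ij}^2\,.
\end{equation}
For $\beta=1$ the $V_{ij}$ are real. For $\beta=2$ their real and imaginary
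parts are independent and have equal variance. The $\sigma_{ij}$ are arbitrary
for now; the almost diagonal ensemble corresponds to
$\sigma_{ij}^2=b^2{\cal F}(|i-j|)$ with $b\ll1$. The Fourier transform of the
averaged DOS and its Poissonian value at $\hat V=0$ are
\begin{equation}
 C(t)=\langle\Trace e^{\ii t\hat H}\rangle\,,\qquad
 C_P(t)=Ne^{-t^2/2\beta}\,.
\end{equation}
Both are even functions, and we take $t>0$.

We call a pair $\{i,j\}$ a bond. The {\it two-level correction} $C_1(t)$ of
Ref.~[\onlinecite{YK}] is the sum of all terms in the expansion of $C(t)$ in
powers of $\hat V$ that involve exactly one bond. The terms belonging to a given
bond are isolated by setting all other hopping elements to zero. This leaves a
$2\times2$ block and $N-2$ decoupled sites, so that
\begin{equation}\label{C1def}
 C_1(t)=\sum_{i<j}\Delta(t,\sigma_{ij}^2)\,,\qquad
 \Delta(t,\sigma^2)\equiv\left\langle\Trace\exp\left[\ii t
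 \begin{pmatrix}\varepsilon_1&v\\ v^*&\varepsilon_2\end{pmatrix}\right]
 \right\rangle-2e^{-t^2/2\beta}\,,
\end{equation}
where $\langle|v|^2\rangle=\sigma^2$.

{\it One pair of levels}. The block has eigenvalues $\varepsilon_0\pm|X|$, where
\[
 \varepsilon_0=\frac{\varepsilon_1+\varepsilon_2}2\,,\qquad
 X=\Bigl({\rm Re}\,v,\ {\rm Im}\,v,\ \frac{\varepsilon_1-\varepsilon_2}2\Bigr)\,.
\]
The variable $\varepsilon_0$ is independent of $X$, and both $\varepsilon_0$ and
$X_3$ have variance $1/2\beta$. Hence
\begin{equation}\label{block}
 \Delta=2e^{-t^2/4\beta}
 \Bigl[\langle\cos t|X|\rangle-e^{-t^2/4\beta}\Bigr]\,.
\end{equation}
We remove the square root in $|X|$ by the spherical mean familiar from
Kirchhoff's solution of the wave equation:
\begin{equation}\label{sphere}
 \cos t|X|=\partial_t\,\frac{\sin t|X|}{|X|}
 =\partial_t\int_{|n|=1}t\,e^{\ii t\,n\cdot X}\,\frac{\dd n}{4\pi}\,.
\end{equation}
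Parametrize the sphere by the azimuth $\psi$ and by $Y=n_3/2\in[-\frac12,\frac12]$,
so that $\dd n/4\pi=\dd Y\,\dd\psi/2\pi$. Since $n\cdot X$ is a scalar Gaussian
variable,
\begin{equation}\label{u}
 u\equiv\langle e^{\ii t\,n\cdot X}\rangle
 =\exp\Bigl[-\frac{(tY)^2}\beta
 -\kappa\sigma^2\Bigl(\frac{t^2}4-(tY)^2\Bigr)\Bigr]\,,\qquad
 \kappa=\begin{cases}2\cos^2\psi\,,&\beta=1\,;\\ 1\,,&\beta=2\,.\end{cases}
\end{equation}
The operator $t\partial_t-Y\partial_Y$ annihilates every function of $tY$.
With $Z\equiv t^2\sigma^2$ this gives
\[
 \partial_t(tu)=\partial_Y(Yu)-\tfrac12\,\kappa Z\,u\,.
\]
Integrate this identity over the sphere. By Eq.~(\ref{sphere}), the left-hand
side gives $\langle\cos t|X|\rangle$; the derivative commutes with the average
because the cosine is bounded. The total derivative on the right gives
$e^{-t^2/4\beta}$, exactly the term subtracted in Eq.~(\ref{block}). What remains is
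\begin{equation}\label{pair}
 \Delta(t,\sigma^2)=-2e^{-t^2/4\beta}\,Z\,\tilde{\cal I}_\beta(t,Z)\,,\qquad
 \tilde{\cal I}_\beta(t,Z)\equiv\int_0^{1/2}e^{-(tY)^2/\beta}\,
 h_\beta\Bigl(\bigl(\tfrac14-Y^2\bigr)Z\Bigr)\,\dd Y\,.
\end{equation}
Here, with a bar denoting the average over $\psi$,
\begin{equation}\label{h}
 h_\beta(x)\equiv\overline{\kappa\,e^{-\kappa x}}=
 \begin{cases}e^{-x}\,[I_0(x)-I_1(x)]\,,&\beta=1\,;\\
              e^{-x}\,,&\beta=2\,.\end{cases}
\end{equation}
The case $\beta=1$ is the integral representation of the modified Bessel
functions, since $\kappa=1+\cos2\psi$.

{\it Adding up the pairs}. Put the bonds in any order and switch them on one at
a time, in the manner of Lindeberg's replacement argument \cite{Lind}. Consider
the step at which $\{i,j\}$ is added. Let $\hat B$ be the hopping matrix of this
bond, and let $\hat W$ contain the bonds already present that touch $i$ or $j$.
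Let $\hat A$ contain the diagonal and the other bonds already present. Define
\[
 f(x,y)=\bigl\langle\Trace e^{\ii t(\hat A+x\hat B+y\hat W)}\bigr\rangle\,.
\]
The step changes $C(t)$ by $f(1,1)-f(0,1)$. At $y=0$ the sites $i,j$ are
decoupled from all others, so $f(1,0)-f(0,0)=\Delta(t,\sigma_{ij}^2)$.

The three matrices are independent, and $\hat B$ and $\hat W$ are symmetrically
distributed. Therefore $f$ is even in $x$ and even in $y$, and Taylor's formula
has no linear term in either variable:
\begin{equation}\label{taylor}
 f(1,1)-f(0,1)-\Delta(t,\sigma_{ij}^2)
 =\int_0^1\!\!\int_0^1(1-x)(1-y)\,\partial_x^2\partial_y^2f\;\dd x\,\dd y\,.
\end{equation}
Apply Duhamel's formula,
$\partial e^{\ii t\hat M}=\ii t\int_0^1e^{\ii st\hat M}(\partial\hat M)\,
e^{\ii(1-s)t\hat M}\dd s$, four times. It expresses the fourth derivative of the
exponential as $t^4$ times an average of products of unitary matrices and the
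four factors $\hat B,\hat B,\hat W,\hat W$. (There are $4!$ orderings, each
integrated over a simplex of volume $1/4!$.) Every product has rank at most two,
because $\hat B$ does. Its trace is thus bounded by
$2\|\hat B\|^2\|\hat W\|^2$, which also justifies differentiating under the
ensemble average.

Now $\|\hat B\|=|V_{ij}|$. The matrix $\hat W$ consists of one rectangular
off-diagonal block and its adjoint, so $\|\hat W\|^2$ is at most the sum of
$|V_{kl}|^2$ over its bonds. Consequently the modulus of (\ref{taylor}) is at most
\[
 \frac{t^4}2\;\sigma_{ij}^2\sum_{\{k,l\}\ {\rm in}\ \hat W}\sigma_{kl}^2\,.
\]
When we sum over the steps, the changes of $C(t)$ add up to $C-C_P$, and each
unordered pair of adjacent bonds occurs once in the error. Together with
Eqs.~(\ref{C1def}) and (\ref{pair}), this proves the following result.

\medskip\noindent
{\bf Theorem.} {\it For the Gaussian ensemble (\ref{model}) with $\beta=1$ or
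$2$, for any size $N$, any variances $\sigma_{ij}^2$ and any time $t$,
\begin{equation}\label{main}
 C_1(t)=-2e^{-t^2/4\beta}\sum_{i<j}Z_{ij}\,\tilde{\cal I}_\beta(t,Z_{ij})\,,
 \qquad Z_{ij}=t^2\sigma_{ij}^2\,,
\end{equation}
with $\tilde{\cal I}_\beta$ given by Eqs.~(\ref{pair},\ref{h}), and}
\begin{equation}\label{error}
 \bigl|C(t)-C_P(t)-C_1(t)\bigr|\le\frac{t^4}4
 \sum_{i,j,k\ {\rm distinct}}\sigma_{ij}^2\,\sigma_{ik}^2\,.
\end{equation}
\medskip

Take now $\sigma_{ij}^2=b^2{\cal F}(|i-j|)$. Since
$\overline{\kappa^k}={\cal K}_\beta(k)/k!$, where ${\cal K}_1(k)=(2k-1)!!$ and
${\cal K}_2(k)=k!$, the Taylor series of $h_\beta$ turns Eq.~(\ref{main}) into
\[
 C_1=e^{-t^2/4\beta}\sum_{k\ge1}
 \frac{(-1)^k(bt)^{2k}\,{\cal K}_\beta(k)}{k!\,(k-1)!}
 \sum_{i\ne j}{\cal F}^k(|i-j|)
 \int_0^{1/2}\!\bigl(\tfrac14-Y^2\bigr)^{k-1}e^{-(tY)^2/\beta}\,\dd Y\,.
\]
This is the diagrammatic series (16) of Ref.~[\onlinecite{YK}].

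For the thermodynamic limit we assume, as that paper does, that
$R\equiv2\sum_{m\ge1}{\cal F}(m)$ is finite. There are $N-m$ bonds of length $m$,
and all terms of Eq.~(\ref{main}) have the same sign. Monotone convergence gives
\begin{equation}\label{limit}
 c_1(t)\equiv\lim_{N\to\infty}\frac{C_1(t)}N
 =-2e^{-t^2/4\beta}\sum_{m=1}^\infty Z_m\,\tilde{\cal I}_\beta(t,Z_m)\,,\qquad
 Z_m=(bt)^2{\cal F}(m)\,,
\end{equation}
which is the general formula (18,19) of Ref.~[\onlinecite{YK}]. The sum converges
because $0<h_\beta\le1$. For every $N$, Eq.~(\ref{error}) implies
\begin{equation}\label{errorR}
 \frac1N\,\bigl|C-C_P-C_1\bigr|\le\tfrac14\,R^2\,(bt)^4\,.
\end{equation}

We turn to the asymptotic regimes. If $bt\ll1$, we may put $h_\beta=1$ with a
relative error $O\bigl((bt)^2\bigr)$, and
\begin{equation}\label{short}
 c_1(t)\simeq-b^2R\,t^2\!\int_0^{1/2}\!e^{-\nu t^2/2}\,\dd Y
 =-b^2R\,\frac{\sqrt{\pi\beta}}2\;t\,e^{-t^2/4\beta}\,
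 \Erf\Bigl(\frac t{\sqrt{4\beta}}\Bigr)\,,\qquad \nu\equiv\frac{1+4Y^2}{2\beta}\,.
\end{equation}
At fixed $t$ this is of order $b^2$, while the remainder (\ref{errorR}) is
$O(b^4)$. Thus $C_1$ is small compared with $C_P$ and is the leading correction
to it.

Let $\gamma_\nu(E)$ be the centered Gaussian density of variance $\nu$. By the
heat equation, the inverse Fourier transform of the term (\ref{short}) is
\[
 b^2R\int_0^{1/2}\partial_E^2\gamma_\nu(E)\,\dd Y
 =b^2\beta R\int_0^{1/2}\frac{\partial_Y\gamma_\nu(E)}{2Y}\,\dd Y\,.
\]
As $|E|\to\infty$ the integrand is positive and concentrates at $Y=\frac12$, so
the expression is asymptotic to $b^2\beta R\,\gamma_{1/\beta}(E)$. This is the
Gaussian tail correction (22) of Ref.~[\onlinecite{YK}]. Here, as there, it is
derived for the term of order $b^2$.

Long times require no separate calculation. Since $0\le\kappa\le2$, the ratio
$h_\beta(Z/4-ZY^2)/h_\beta(Z/4)$ lies between $1$ and $e^{2\sigma^2(tY)^2}$.
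If $2\beta\sigma^2<1$, a rescaling of $Y$ shows that $\tilde{\cal I}_\beta$ exceeds
$h_\beta(Z/4)\int_0^{1/2}e^{-(tY)^2/\beta}\dd Y$ by a factor between $1$ and
$(1-2\beta\sigma^2)^{-1/2}$. Hence, as $b\to0$ and uniformly in $t$,
\begin{equation}\label{alltimes}
 c_1(t)=-\frac{\sqrt{\pi\beta}}t\,e^{-t^2/4\beta}\,
 \Erf\Bigl(\frac t{\sqrt{4\beta}}\Bigr)
 \sum_{m=1}^\infty Z_m\,h_\beta\Bigl(\frac{Z_m}4\Bigr)\,\bigl[1+O(b^2)\bigr]\,.
\end{equation}
For $t\gg1$ this is the long time formula (24) of Ref.~[\onlinecite{YK}]; see
note [\onlinecite{misprint}].

The formulas for $C_1$ hold at all times, but the bound (\ref{errorR}) is useless
when $bt\gtrsim1$. In that regime $C_1$ need not dominate the remainder, as the
example in note [\onlinecite{example}] shows. The selection rule of
Ref.~[\onlinecite{YKvir}] nevertheless suggests that three or more levels
contribute $O(b^2)$ per site at any time. This can be proved by a separate
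argument, which is not used elsewhere in the paper.

Fix a site $i$. Let $\hat H'$ be $\hat H$ with this site removed, and let $w$ be
the vector of the $V_{ji}$, $j\ne i$. For ${\rm Re}\,z>0$ the self-energy
$\Sigma(z)=w^\dagger(z-\ii\hat H')^{-1}w$ has nonnegative real part. We write the
Schur complement formula in exponential form, as in Ref.~[\onlinecite{AAT}]:
\[
 \int_0^\infty e^{-zt}\,(e^{\ii t\hat H})_{ii}\,\dd t
 =\frac1{z-\ii\varepsilon_i+\Sigma(z)}
 =\int_0^\infty e^{-\ell z+\ii\ell\varepsilon_i}\,e^{-\ell\Sigma(z)}\,\dd\ell\,.
\]
Herglotz's theorem \cite{Teschl} states the following. If $\Phi$ is analytic with
${\rm Re}\,\Phi\ge0$ in ${\rm Re}\,z>0$, and $z\Phi(z)\to M<\infty$ as
$z\to+\infty$, then $\Phi(z)=\int\dd\mu(x)/(z-\ii x)$ for a positive measure
$\mu$ of mass $M$. The function $\Phi=1-e^{-\ell\Sigma}$ qualifies, with
$M=\ell\|w\|^2$. It is therefore the Laplace transform of
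$k_\ell(s)=\int e^{\ii sx}\dd\mu(x)$, and $|k_\ell|\le\ell\|w\|^2$. Averaging
over $\varepsilon_i$ and inverting the Laplace transform, we find
\[
 \bigl\langle(e^{\ii t\hat H})_{ii}\bigr\rangle_{\varepsilon_i}
 =e^{-t^2/2\beta}-\int_0^te^{-\ell^2/2\beta}\,k_\ell(t-\ell)\,\dd\ell\,.
\]
The integral is at most $\beta\|w\|^2$ in modulus. Hence
$|C-C_P|\le\beta\sum_{i\ne j}\sigma_{ij}^2$. The case $N=2$, summed over the
bonds, gives the same bound for $C_1$. Thus, for all $N$ and all $t$,
\begin{equation}\label{uniform}
 \frac1N\,|C_1|\le\beta Rb^2\,,\qquad
 \frac1N\,\bigl|C-C_P-C_1\bigr|\le2\beta Rb^2\,.
\end{equation}

{\it Critical power law banded matrices}. For the variances (\ref{PL}), the
identity $\sum_{m=1}^{N-1}\sin^{-2}(\pi m/N)=(N^2-1)/3$ gives
$\sum_j\sigma_{ij}^2\le\pi^2b^2/6$. The bounds (\ref{errorR}) and (\ref{uniform})
therefore hold with $R=\pi^2/6$. Moreover,
\begin{equation}\label{dom}
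 a(s)\le\frac{b^2}{b^2+(2s/\pi)^2}\quad\mbox{for }|s|\le\frac N2\,,\qquad
 \lim_{N\to\infty}a(s)=\frac{b^2}{b^2+s^2}\,.
\end{equation}
By dominated convergence, Eq.~(\ref{limit}) holds with
\begin{equation}\label{ZPL}
 Z_m=\frac{(bt)^2}{2\,(m^2+b^2)}\,.
\end{equation}
Dropping $b^2$ in the denominator gives Eq.~(28) of Ref.~[\onlinecite{YK}]. This
changes $c_1$ only by $O(b^4)$, because $|(xh_\beta)'|\le1$.

For $b\to0$ and $bt\to0$, Eq.~(\ref{short}) becomes
\begin{equation}\label{PLshort}
 c_1(t)\simeq-\frac{\pi^{5/2}\sqrt\beta}{12}\;b^2\,t\,e^{-t^2/4\beta}\,
 \Erf\Bigl(\frac t{\sqrt{4\beta}}\Bigr)\,.
\end{equation}
For $b\to0$ and $bt\to\infty$, we treat the sum in Eq.~(\ref{alltimes}) as a
Riemann sum in $\xi=m/(bt)$. Since $h_\beta(x)\le\min(1,1/x)$, its terms are
bounded by the decreasing integrable function $\min(4,1/2\xi^2)$. Hence
\[
 \frac1{bt}\sum_mZ_m\,h_\beta\Bigl(\frac{Z_m}4\Bigr)\ \longrightarrow\
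 \int_0^\infty\overline{\kappa\,e^{-\kappa/8\xi^2}}\;\frac{\dd\xi}{2\xi^2}
 =\sqrt{\frac\pi2}\;\overline{\kappa^{1/2}}\,.
\]
The last average equals $2\sqrt2/\pi$ for $\beta=1$ and $1$ for $\beta=2$, so
\begin{equation}\label{PLlong}
 c_1(t)\simeq-b\,e^{-t^2/4\beta}\times
 \begin{cases}2\,,&\beta=1\,;\\ \pi\,,&\beta=2\,.\end{cases}
\end{equation}

{\it The unitary Moshe-Neuberger-Shapiro ensemble}. The Theorem does not require
small variances, so it applies to every configuration of phases in
Eq.~(\ref{MNSdef}). It remains to take the phase average
$\langle\ldots\rangle_\phi$. Reference~[\onlinecite{YK}] uses Gaudin's exact
correlation function \cite{Gaudin} at this point. A low density estimate, of the
kind standard for repulsive gases \cite{Ruelle}, is sufficient.

Let $b<1/\pi$ and put $\delta=\pi b/(1-\pi b)$. We have
$\int_0^Na(s)\,\dd s=\pi b/\sqrt{1+(\pi b/N)^2}\le\pi b$. Given all the other
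phases, $\phi_j$ has the density
\begin{equation}\label{cond}
 \frac1Q\prod_{k\ne j}\bigl[1-a(\phi_j-\phi_k)\bigr]\,,\qquad
 N(1-\pi b)\le Q\le N\,,
\end{equation}
where the bounds on the normalization $Q$ follow from $1-\sum a\le\prod(1-a)\le1$.
This density is at most $(1+\delta)/N$. The conditional mean of $a(\phi_j-x)$ is
therefore at most $\delta/N$, for any $x$ determined by the other phases.

Using this fact twice, we get
$\langle\sigma_{ij}^2\sigma_{ik}^2\rangle_\phi\le\delta^2/4N^2$ for distinct
$i,j,k$. Equation~(\ref{error}) then gives
\begin{equation}\label{MNSerr}
 \frac1N\,\bigl|\langle C-C_P-C_1\rangle_\phi\bigr|\le\frac{\delta^2t^4}{16}\,.
\end{equation}
It matters here that Eq.~(\ref{error}) has no terms with $j=k$, since these would
contribute at order $b$.

The density $q(s)$ of $\phi_1-\phi_2$ is the average of (\ref{cond}), taken at
$j=1$ and $\phi_1=\phi_2+s$. The product of the factors with $k>2$ is at most $1$,
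and its mean is at least
$1-\sum_{k>2}\langle a(\phi_2+s-\phi_k)\rangle_\phi\ge1-\delta$. Therefore
\[
 (1-\delta)\,[1-a(s)]\ \le\ N\,q(s)\ \le\ (1+\delta)\,[1-a(s)]\,.
\]
Now $\langle C_1\rangle_\phi=\frac12N(N-1)\int q(s)\,\Delta(t,a(s)/2)\,\dd s$, and
$\Delta\le0$. By Eq.~(\ref{dom}), every limit point of $\langle C_1\rangle_\phi/N$
as $N\to\infty$ agrees, up to a relative error $\delta$, with
\[
 c_1^{\rm MNS}(t)\equiv\int_0^\infty\frac{s^2}{b^2+s^2}\;
 \Delta\Bigl(t,\frac{b^2}{2(b^2+s^2)}\Bigr)\,\dd s\,.
\]
Insert Eq.~(\ref{pair}) with $\beta=2$, and substitute $s=b\tan\theta$, $y=2Y$ and
$\tau=t^2/8$:
\[
 c_1^{\rm MNS}=-4b\tau e^{-2\tau}\!\int_0^{\pi/2}\!\!\dd\theta\int_0^1\!\dd y\;
 \sin^2\!\theta\;e^{\tau(1-y^2)\sin^2\theta}
 =-4b\tau e^{-2\tau}\sum_{k\ge0}\frac{\tau^k}{k!}\,L_{2k+2}L_{2k+1}\,,
\]
where $L_n=\int_0^{\pi/2}\sin^n\theta\,\dd\theta$. Wallis' relation
$L_nL_{n-1}=\pi/2n$ yields
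\begin{equation}\label{MNSres}
 c_1^{\rm MNS}(t)=-\pi b\,e^{-t^2/8}\bigl(1-e^{-t^2/8}\bigr)\,,
\end{equation}
which is Eq.~(37) of Ref.~[\onlinecite{YK}]. Since $|c_1^{\rm MNS}|\le\delta/4$,
the full Fourier transformed DOS satisfies
\begin{equation}\label{MNSfull}
 \limsup_{N\to\infty}\Bigl|\frac{\langle C(t)\rangle_\phi}N-e^{-t^2/4}
 -c_1^{\rm MNS}(t)\Bigr|\le\frac{\delta^2\,(4+t^4)}{16}\,.
\end{equation}

Finally we compare the two models in the unitary class, taking $N\to\infty$ first
and then $b\to0$. If $bt\to\infty$, Eqs.~(\ref{PLlong}) and (\ref{MNSres}) show
that their two-level corrections agree:
\[
 \frac{c_1^{\rm PLBRM}}{c_1^{\rm MNS}}\to1\,.
\]
If $bt\to0$, Eqs.~(\ref{PLshort}) and (\ref{MNSres}) give instead
\[
 \frac{c_1^{\rm PLBRM}}{c_1^{\rm MNS}}\simeq
 b\;\frac{\pi^{3/2}}3\,\frac{\sqrt\tau\;\Erf\sqrt\tau}{1-e^{-\tau}}\,.
\]
At fixed $t>0$, the bounds (\ref{errorR}) and (\ref{MNSfull}) carry the second
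relation over to the exact deviations from the Poissonian value. These are of
order $b^2$ for PLBRM and of order $b$ for MNS. This proves the nonequivalence of
the two models at small $b$ that was found in Ref.~[\onlinecite{YK}].

\begin{thebibliography}{50}
\bibitem{misprint} Two intermediate formulas of Ref.~[\onlinecite{YK}] contain
 misprints. The Bessel functions in its Eq.~(24) should have the argument $Z/4$,
 and the second argument of $\tilde{\cal I}$ in its Eq.~(36) should be
 $t^2/[2(1+S^2)]$. The final results (30) and (37) are correct as printed.
\bibitem{example} Take $\beta=2$, $N=3$, ${\cal F}\equiv1$ and $b\le1/2$. Then
 $\hat H$ is a GUE matrix with entries of variance $b^2$, plus an independent
 diagonal matrix with Gaussian entries $\lambda_j$ of variance $\eta=1/2-b^2$. The
 GUE average of $\Trace e^{\ii t\hat H}$ equals
 $e^{-b^2t^2/2}\sum_je^{\ii t\lambda_j}\prod_{k\ne j}
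 [1+\ii b^2t/(\lambda_j-\lambda_k)]$; see Ref.~[\onlinecite{BH}]. Expanding the
 product gives divided differences of $e^{\ii t\lambda}$. Write them as integrals
 over simplices and average over the $\lambda_j$. With
 $g(\ell)=e^{-\eta\ell^2/2}$ and convolutions taken on the half-line, the result is
 \[
  C(t)=e^{-b^2t^2/2}\bigl[\,3g(t)-3b^2t\,(g*g)(t)+b^4t^2\,(g*g*g)(t)\,\bigr]\,.
 \]
 The same calculation at $N=2$ identifies the first two terms as $C_P$ and $C_1$.
 For $t\ge1$ the $n$-fold convolution lies between two positive constants times
 $e^{-\eta t^2/2n}$. The ratio of the remainder to $|C_1|$ is thus of order
 $b^2t\,e^{\eta t^2/12}$, which diverges as $b\to0$ at $t=1/b$.
\end{thebibliography}

\end{document}
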